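\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\step}[2]{\smallskip\noindent\textit{\textbf{Step #1} (#2).}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Dimension reduction between membrane and bending]{Dimension reduction between the membrane and the bending scalings: submacroscopic curvature in thin bodies with disarrangements}
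\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a body of thickness $\eps$ with a frame-indifferent bulk energy and an interfacial energy of Choksi--Fonseca type. We compute the $\Gamma$-limit at the energy scale $\eps^\beta$ for every $0<\beta<2$, for an explicit range of interfacial strengths. For $\beta<1$ this range includes pure elasticity. The limit depends on a short deformation and on a strain profile, whose first moment is a submacroscopic curvature. The cost of this curvature is obtained from Euler's looped elastica by a relaxation over gradient Young measures. For an isotropic sheet with a misfit strain much larger than its thickness, the limit is explicit: on short maps it is the energy of a two-dimensional fluid, with an equation of state given by an elliptic integral.
\end{abstract}

\keywords{Dimension reduction, structured deformations, $\Gamma$-convergence, short maps, elastica, explicit formulas}
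\subjclass[2020]{49J45, 74K20, 74A60, 74G65}
\maketitle
\tableofcontents

\section{Introduction}

Structured deformations \cite{DPO} describe bodies whose geometry at a submacroscopic level differs from the one that is observed. Their energy is obtained in \cite{CF} by relaxing the sum of a bulk term and an interfacial term with linear growth. Carita, Matias, Morandotti, and Owen \cite{CMMO} composed this relaxation with dimension reduction, in both orders, and compared the outcome with the one-step procedure of Matias and Santos \cite{MS}. These works concern the membrane scaling. Having found an example in which the limit vanishes, the authors of \cite[Section 7]{CMMO} proposed to study other scalings, in search of further terms of the development by $\Gamma$-convergence \cite{AB}.

For a frame-indifferent material with a stress-free state, a degeneracy of this kind is always present: the membrane energy vanishes on all \emph{short} maps, those that increase no length. We therefore take up the question for such materials. Let the energy per unit thickness be of order $\eps^\beta$. In pure elasticity, $\beta=0$ gives membrane theory \cite{LDR}, $\beta=2$ gives Kirchhoff's theory \cite{FJM}, and the case $\beta>2$ is treated in \cite{FJM2}. For $0<\beta<2$, clamped sheets lead to a relaxed F\"oppl theory \cite{CMM}. For free sheets, Conti and Maggi \cite{CM} proved that if $\beta<5/3$ the limit is zero on short maps and infinite elsewhere, so that no trace of the material remains. Likewise, layered plates are understood when the misfit strain is of order $\eps$ \cite{S1,S2} or smaller \cite{dBS}. We know of no limit theory for free sheets in the range $0<\beta<2$ that retains the elastic moduli.

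Our goal is to derive such a theory. As in the theory of structured deformations, we keep a second field in the limit. Here it is the strain, divided by its natural size $\delta=\eps^{\beta/2}$. A strain of this size allows the sheet to bend with radius $r=\eps/\delta$, and $\eps\ll r\ll1$. Seen at scale $r$, the sheet is a complete flat surface, hence a cylinder. A cylinder whose curvature has non-zero average must keep turning, and this uses up area. The limit state thus consists of a short map $g$ and of a curvature $\kappa$ that is not the curvature of $g$, much as in the second-order structured deformations of \cite{OP}. The energy couples the two.

\subsection{Statement of the problem and results}
Let $\omega\subset\R^2$ be bounded, open, and convex, let $I:=(-\frac12,\frac12)$, and let $\Omega:=\omega\times I$. We use the rescaled variables $x=(x_\alpha,x_3)\in\Omega$ and write $\nabla_\eps u:=(\nabla_\alpha u|\eps^{-1}\nabla_3u)$ and $\nu_\eps:=(\nu_\alpha|\eps^{-1}\nu_3)$. For $u\in SBV(\Omega;\R^3)$ we set
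\begin{equation}\label{Fn}
\cF_n(u):=\frac1{\delta_n^2}\bigg(\int_\Omega W\big(\nabla_{\eps_n}u\,(\Id-\delta_nB)\big)\de x+\sigma_n\int_{S(u)}h\big([u],\nu_{\eps_n}(u)\big)\de\cH^2\bigg).
\end{equation}
Here $\sigma_n\in(0,+\infty]$ is the interfacial strength, and $\sigma_n=+\infty$ means that jumps are forbidden. The field $B\in L^\infty(\Omega;\Sym_3)$ is a given misfit strain. For $B=0$ and $\sigma_n=1$ the bracket has the form of the rescaled energy of \cite{CMMO}. We assume:
\begin{itemize}
\item[$(H_1)$] $W\colon\R^{3\times3}\to[0,+\infty)$ is continuous, frame-indifferent, and $C^2$ near $SO(3)$, with $W(\Id)=0$ and $W\ge c\dist^2(\cdot,SO(3))$ for some $c>0$.
\item[$(H_2)$] $h$ is continuous, positively $1$-homogeneous in $\nu$, and satisfies $h(-\lambda,-\nu)=h(\lambda,\nu)$ and $c|\lambda||\nu|\le h(\lambda,\nu)\le C|\lambda||\nu|$.
\item[$(H_3)$] $\delta_n\to0$, $\;r_n:=\eps_n/\delta_n\to0$, and $\delta_n/\sigma_n\to0$.
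\item[$(H_4)$] $\min\{\sigma_n,1\}\,\eps_n|\log\eps_n|/\delta_n^2\to0$.
\end{itemize}

\begin{remark}\label{range}
The last condition in $(H_3)$ says that diffuse disarrangements cost more than elastic strain, while $(H_4)$ says that isolated folds are cheap. Let $\delta_n^2=\eps_n^\beta$ with $0<\beta<2$. Both hypotheses hold for $\sigma_n=\eps_n^a$ whenever $\beta-1<a<\beta/2$, and this interval is never empty. For $\sigma_n=1$ or $\sigma_n=+\infty$, $(H_3)$ always holds, and $(H_4)$ holds if $\beta<1$.
\end{remark}

The field that we follow together with $u$ is the rescaled strain without disarrangements,
\[
E_n(u):=\frac1{\delta_n}\Big(\sqrt{(\nabla_{\eps_n}u)^\top\nabla_{\eps_n}u}-\Id\Big).
\]
Let $\widehat E$ denote the upper left $2\times2$ block of $E$. The limit states form the set $\cD$ of pairs $(g,E)$ such that $g\colon\omega\to\R^3$ is $1$-Lipschitz, $E\in L^2(\Omega;\Sym_3)$, and
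\begin{equation}\label{affine}
\widehat E(x)=e(x_\alpha)+x_3\,\kappa(x_\alpha)\qquad\text{for some }e,\kappa\in L^2(\omega;\Sym_2).
\end{equation}

To describe the limit energy, put $Q(E):=D^2W(\Id)[E,E]$ and $Q_2(\kappa):=\min\{Q(E):E\in\Sym_3,\ \widehat E=\kappa\}$. For $\lambda\ge0$ define
\begin{equation}\label{rho}
\rho(\lambda):=\min_{0\le k\le1}\frac{1-k\lambda}{a(k)^2},\qquad a(k):=\frac1{2\pi}\int_0^{2\pi}\sqrt{1-k\cos\theta}\de\theta .
\end{equation}
Let $\cS$ be the set of $3\times2$ matrices with operator norm at most $1$, and let $J(A):=|Ae_1\times Ae_2|$ be the area ratio. If $\xi\in\partial\cS$, there is a unit vector $\tau$ with $|\xi\tau^\perp|=1$, and then $|\xi\tau|=J(\xi)$. We define a positive semidefinite symmetric operator $\bA(\xi)$ on $\Sym_2$ by
\begin{equation}\label{A}
\bA(\xi)M\cdot M:=\rho(J(\xi))\,\frac{(M\tau\cdot\tau)^2}{Q_2(\tau\otimes\tau)} .
\end{equation}
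It is the bending compliance of a cylinder with average gradient $\xi$. The vector $\tau$ is unique up to sign unless $J(\xi)=1$. Since $\rho(1)=0$, the map $\bA$ is well defined and continuous on $\partial\cS$.

For $A\in\cS$, let $\cY(A)$ be the set of probability measures $\mu$ on $\partial\cS$ with barycentre $A$ such that $f(A)\le\langle\mu,f\rangle$ for all quasiconvex $f\colon\R^{3\times2}\to\R$. For a positive semidefinite operator $\mathbb B$ we write $\mathbb B^{-1}\kappa\cdot\kappa:=\sup_M(2M\cdot\kappa-\mathbb BM\cdot M)\in[0,+\infty]$. We set
\begin{equation}\label{Psi}
\Psi(A,\kappa):=\min_{\mu\in\cY(A)}\langle\mu,\bA\rangle^{-1}\kappa\cdot\kappa
\end{equation}
and, for $(g,E)\in\cD$,
\begin{equation}\label{F}
\cF(g,E):=\frac12\int_\Omega Q(E-B)\de x+\frac1{24}\int_\omega\big(\Psi(\nabla g,\kappa)-Q_2(\kappa)\big)\de x_\alpha .
\end{equation}

\begin{theorem}\label{main}
Assume $(H_1)$--$(H_3)$.
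\begin{itemize}
\item[(i)] If $\sup_n\cF_n(u_n)<+\infty$, then, up to a subsequence and to translations, $u_n\to g$ in $L^1$ and $E_n(u_n)\wto E$ in $L^2$, with $(g,E)\in\cD$.
\item[(ii)] If $u_n\to g$ in $L^1$ and $E_n(u_n)\wto E$ in $L^2$, with $(g,E)\in\cD$, then $\liminf_n\cF_n(u_n)\ge\cF(g,E)$.
\item[(iii)] Assume also $(H_4)$. If $(g,E)\in\cD$ and $\cF(g,E)<+\infty$, there are $u_n\to g$ in $L^1$ with $E_n(u_n)\wto E$ in $L^2$, $\;\nu(u_n)\cdot e_3=0$, and $\cF_n(u_n)\to\cF(g,E)$.
\end{itemize}
\end{theorem}

In particular, the limit is the same with or without the constraint $\nu\cdot e_3=0$ imposed in \cite{CMMO}. No material symmetry is assumed. The density $\Psi$ can be estimated by means of the norm
\[
\|\kappa\|_Q:=\min\Big\{\sum_i\sqrt{Q_2(\kappa_i)}\;:\;\kappa=\sum_i\kappa_i,\ \kappa_i\in\Sym_2,\ \det\kappa_i=0\Big\}.
\]

\begin{theorem}\label{explicit}
Let $A\in\cS$ have singular values $\lambda_1\le\lambda_2$. With the convention $0/0=0$,
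\begin{equation}\label{bounds}
\frac{\|\kappa\|_Q^2}{\rho(\lambda_1\lambda_2)}\le\Psi(A,\kappa)\le\frac{\|\kappa\|_Q^2}{\rho(\lambda_2)} .
\end{equation}
In particular $\Psi(0,\kappa)=\|\kappa\|_Q^2$. If $|A\tau^\perp|=1$ for a unit vector $\tau$, then $\Psi(A,\kappa)=Q_2(\kappa)/\rho(\lambda_1)$ for $\kappa\in\R\,\tau\otimes\tau$, and $\Psi(A,\kappa)=+\infty$ otherwise.
\end{theorem}

The function $\Psi(0,\cdot)$ is the convex envelope of $Q_2$ restricted to $\{\det=0\}$. The same envelope occurs in the derivation of ribbon theories \cite{FHMP}.

When $B\ne0$, the limit can be non-trivial even after the strain has been minimized out. If $Q$ is isotropic, then $Q_2(\kappa)=q\big((1-\nu_P)|\kappa|^2+\nu_P(\tr\kappa)^2\big)$, where $q>0$ and $\nu_P$ is Poisson's ratio.

\begin{theorem}\label{fluid}
Assume $(H_1)$--$(H_4)$. Let $Q$ be isotropic and let $B(x)=b(x_3)\Id$, where $b\in L^\infty(I)$ has mean $\bar b$. Then $\cF_n$ $\Gamma$-converges in $L^1$ to the functional equal to
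\[
\int_\omega\big(c_0-c_1\,\rho(J(\nabla g))\big)\de x_\alpha
\]
on $1$-Lipschitz maps $g\colon\omega\to\R^3$ and to $+\infty$ elsewhere, where
\[
c_0=q(1+\nu_P)\int_I(b-\bar b)^2\de x_3,\qquad c_1=6q(1+\nu_P)^2\Big(\int_Ix_3b\de x_3\Big)^2 .
\]
\end{theorem}

\begin{remark}
Two points in the proof of Theorem \ref{main} need new arguments. For small $\sigma_n$ the jumps are controlled only in total variation, and truncation does not reduce the problem to the setting of \cite{FJM}. Lemma \ref{blowup} deals with this. In the upper bound, cylinders with different axes have to be joined. Doing so by a cut or by interpolation costs $\sigma_nr_n$ or $r_n$, which is in general much larger than $\delta_n^2$. Lemma \ref{scroll} closes off a cylinder by an exact isometry whose folds have logarithmic total length.
\end{remark}

Section \ref{prel} collects the tools. Section \ref{lower} contains the proof of compactness and of the lower bound, and Section \ref{upper} the construction of recovery sequences. The explicit formulas are proved in Section \ref{formulas}. Section \ref{concl} discusses what remains open.

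\section{Preliminaries}\label{prel}

\subsection{Notation}
We refer to \cite{AFP} for $BV$ and $SBV$ functions. We also use the following notation:
\begin{itemize}
\item[-] $\Sym_d$ is the space of symmetric $d\times d$ matrices, with the Euclidean norm;
\item[-] $|D^s_\eps u|:=\int_{S(u)}|[u]|\,|\nu_\eps(u)|\de\cH^2$;
\item[-] $D_L(x)$ is the disc with centre $x$ and radius $L$, and $D_L:=D_L(0)$;
\item[-] $\mathcal M$ is the Hardy--Littlewood maximal operator;
\item[-] a map $Y$ from a planar set to $\R^3$ is \emph{isometric} if $\nabla Y^\top\nabla Y=\Id$ a.e.; its normal is $N:=\partial_1Y\times\partial_2Y$, and $\II:=\nabla Y^\top\nabla N=-N\cdot\nabla^2Y$;
\item[-] an \emph{origami} is a continuous isometric map that is affine on each of finitely many polygonal pieces;
\item[-] constants $C$ do not depend on $n$.
\end{itemize}

\subsection{Known results}

\begin{theorem}[\cite{FJM}]\label{rigidity}
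Let $U\subset\R^3$ be a bounded Lipschitz domain. For each $u\in W^{1,2}(U;\R^3)$ there is $R\in SO(3)$ with $\|\nabla u-R\|_{L^2}\le C\|\dist(\nabla u,SO(3))\|_{L^2}$. The constant depends only on $U$ and is invariant under translations and dilations.
\end{theorem}

\begin{theorem}[\cite{P}, see also \cite{H}]\label{developable}
An isometric map $Y\in W^{2,2}(D_L;\R^3)$ is of class $C^1$. Each point of $D_L$ has a neighbourhood on which $\nabla Y$ is constant, or lies on a chord of $D_L$ on which $\nabla Y$ is constant.
\end{theorem}

\begin{theorem}[\cite{KP,M}]\label{young}
Let $g\colon\omega\to\R^3$ be Lipschitz, and let $(\mu_x)_{x\in\omega}$ be a measurable family of probability measures on $\partial\cS$. Then $\mu_x\in\cY(\nabla g(x))$ for a.e.\ $x$ if and only if $(\mu_x)$ is the Young measure generated by the gradients of equi-Lipschitz maps $z_m\to g$. In this case one can choose $z_m$ so that $\|\dist(\nabla z_m,\cS)\|_{L^\infty}\to0$.
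\end{theorem}

The last assertion is the sharp truncation theorem of \cite{M}, applied to the compact convex set $\cS$.

\begin{theorem}[\cite{B}]\label{brehm}
A $1$-Lipschitz map from a finite subset of $\R^2$ to $\R^3$ extends to an origami on $\R^2$.
\end{theorem}

If the distance between two of the points is preserved, the extension is affine on the segment joining them, because it is $1$-Lipschitz. Theorem \ref{brehm} was recently used in \cite{NPP} to generate Young measures in membrane theory.

We also need the usual Lipschitz truncation, uniformly in the thickness.

\begin{lemma}\label{trunc}
For $0<\eps<1$ and $u\in SBV(\Omega;\R^3)$ there is a Lipschitz map $\tilde u$ with
\[
|\nabla_\eps\tilde u|\le C,\qquad|\{u\ne\tilde u\}|\le C\int_{\{|\nabla_\eps u|>4\}}|\nabla_\eps u|\de x+C|D^s_\eps u|,
\]
where $C$ depends only on $\omega$.
\end{lemma}

\begin{proof}
Return to the physical variables and extend $u$, by repeated even reflection, to a stack $U$ of $m$ plates, with $1\le m\eps\le2$. On the convex set $U$ we have $|Du|\le4\mathcal L^3+\vartheta$, where $\vartheta:=|\nabla u|1_{\{|\nabla u|>4\}}\mathcal L^3+|D^su|$. At Lebesgue points,
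\[
|u(x)-u(y)|\le C|x-y|\big(\mathcal M|Du|(x)+\mathcal M|Du|(y)\big).
\]
Hence $u$ is $C$-Lipschitz on $\{\mathcal M\vartheta\le1\}$, whose complement has measure at most $C\vartheta(U)$. Extend $u$ from this set as a Lipschitz map, and keep the plate that contains the smallest part of the complement.
\end{proof}

\subsection{The elastica and the limit density}
The function $\rho$ is concave, non-increasing, and Lipschitz, being a minimum of affine functions with bounded non-positive slopes. Since $0<a\le1=a(0)$, we have $\rho(0)=1$, $\rho(1)=0$, and $\rho>0$ on $[0,1)$. Its meaning is explained by the classical calibration of the pendulum equation.

\begin{lemma}\label{elastica}
\begin{itemize}
\item[(i)] Let $w(s):=2\sqrt{L^2-s^2}/(\pi L^2)$, let $\theta\in W^{1,2}(-L,L)$, and let $\lambda:=|\int e^{i\theta}w\de s|$. Then, with a universal constant $C$,
\[
\Big|\int\theta'w\de s\Big|\le\Big(\rho(\lambda)\int|\theta'|^2w\de s\Big)^{1/2}+\frac CL .
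\]
\item[(ii)] For each $\lambda\in[0,1)$ there is $\theta\in C^\infty(\R)$ with $\theta(s+1)=\theta(s)+2\pi$, $\;\int_0^1e^{i\theta}\de s=\lambda$, and $\int_0^1|\theta'|^2\de s\le4\pi^2/\rho(\lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Note that $\int w=1$. Adding a constant to $\theta$, we may assume that $\int w\cos\theta=\lambda$. The primitive $P_k$ of $\sqrt{1-k\cos(\cdot)}-a(k)$ with $P_k(0)=0$ is periodic, and bounded uniformly in $k$. Integration by parts gives
\[
a(k)\int\theta'w=\int\theta'\sqrt{1-k\cos\theta}\;w+\int P_k(\theta)w' .
\]
The right-hand side is at most $\big((1-k\lambda)\int|\theta'|^2w\big)^{1/2}+C/L$ in absolute value. Choose $k$ optimal in \eqref{rho}.

(ii) For $k\in[0,1)$ let $\ell_k:=\int_0^{2\pi}(1-k\cos\theta)^{-1/2}\de\theta$, and solve $\theta'=\ell_k\sqrt{1-k\cos\theta}$. Then $\theta(s+1)=\theta(s)+2\pi$ and
\[
\int_0^1e^{i\theta}\de s=\frac1{\ell_k}\int_0^{2\pi}\frac{\cos\theta}{\sqrt{1-k\cos\theta}}\de\theta .
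\]
This quantity is continuous in $k$, vanishes at $k=0$, and tends to $1$ as $k\to1$. Choose $k$ so that it equals $\lambda$. The integral $\int_0^1|\theta'|^2$ equals both $\ell_k^2(1-k\lambda)$ and $2\pi\ell_ka(k)$. Hence it equals $4\pi^2a(k)^2/(1-k\lambda)\le4\pi^2/\rho(\lambda)$.
\end{proof}

The sets $\cY(A)$ are convex, and $\{(A,\mu):\mu\in\cY(A)\}$ is compact. They are non-empty, because every rank-one line through $A$ meets $\partial\cS$ on both sides of $A$. Thus the minimum in \eqref{Psi} is attained, $\Psi$ is lower semicontinuous, and minimizers can be selected measurably.

By $(H_1)$, $Q$ is positive definite on $\Sym_3$, and
\begin{equation}\label{taylor}
\delta^{-2}W\big(R(\Id+\delta E)(\Id-\delta B)\big)=\tfrac12Q(E-B)+o(1)(1+|E|^2)
\end{equation}
as $\delta+\delta|E|\to0$, uniformly for $R\in SO(3)$ and bounded $B$.

Let $\bL\kappa\in\Sym_3$ be the minimizer in the definition of $Q_2(\kappa)$. It is linear in $\kappa$ and $Q$-orthogonal to all matrices with $\widehat E=0$. Therefore, for any $E\in L^2(\Omega;\Sym_3)$ and with $\kappa:=12\int_Ix_3\widehat E\de x_3$,
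\begin{equation}\label{split}
\frac12\int_\Omega Q(E-B)=\frac12\int_\Omega Q(E-x_3\bL\kappa)+\frac1{24}\int_\omega Q_2(\kappa)+\mathcal B(E),
\end{equation}
where $\mathcal B(E):=\frac12\int_\Omega(Q(E-B)-Q(E))$ is affine and weakly continuous. In particular,
\begin{equation}\label{F2}
\cF(g,E)=\frac12\int_\Omega Q(E-x_3\bL\kappa)+\frac1{24}\int_\omega\Psi(\nabla g,\kappa)+\mathcal B(E).
\end{equation}

\section{Compactness and the lower bound}\label{lower}

\subsection{The sheet at the intermediate scale}
The next lemma is a version of the compactness theorem and of the identification of the strain in \cite{FJM}. There the squared distance from $SO(3)$ has integral $O(\delta^2)$. Here we can only afford $o(\delta)$.

\begin{lemma}\label{blowup}
Let $\delta_n\to0$ and $L_n\to\infty$. Let $U_n\colon D_{L_n}\times I\to\R^3$ be Lipschitz, with $U_n(0)=0$ and $|\nabla_{\delta_n}U_n|\le C$. Assume that, on each set $D_L\times I$, symmetric fields $Z_n$ converge weakly in $L^2$ to $Z$, and that
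\[
f_n:=\frac1{\delta_n}\Big(\dist^2(\nabla_{\delta_n}U_n,SO(3))+\big|(\nabla_{\delta_n}U_n)^\top\nabla_{\delta_n}U_n-\Id-2\delta_nZ_n\big|\Big)\to0\quad\text{in }L^1 .
\]
Then a subsequence of $U_n$ converges locally uniformly to an isometric map $Y\in W^{2,2}_{\rm loc}(\R^2;\R^3)$, and $\partial_3\widehat Z=\II$, the second fundamental form of $Y$.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, a subsequence converges to a map $Y$ independent of $x_3$. Write $\delta=\delta_n$ and $(\partial^\delta_1,\partial_2^\delta,\partial_3^\delta):=(\partial_1,\partial_2,\delta^{-1}\partial_3)$. For $z\in\R^2$ let $\langle f\rangle(z)$ be the mean of $f$ on $D_\delta(z)\times I$. Choose measurably a rotation $R_n(z)$ nearest to $\langle\nabla_\delta U_n\rangle(z)$. By Theorem \ref{rigidity},
\begin{equation}\label{loc}
\big\langle|\nabla_\delta U_n-R_n(z)|^2\big\rangle(z)\le C\delta\,\langle f_n\rangle(z).
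\end{equation}

Fix $z$, and let $S$ be the symmetric part of $R_n(z)^\top\nabla_\delta U_n-\Id$. For a matrix $F$ and a rotation $R$ we have
\[
F^\top F-\Id=2\operatorname{sym}(R^\top F-\Id)+(F-R)^\top(F-R).
\]
Together with \eqref{loc}, this gives $\langle|S-\delta Z_n|\rangle(z)\le C\delta\langle f_n\rangle(z)$. Moreover, for $i,j\in\{1,2\}$ and $k\in\{1,2,3\}$, in the sense of distributions,
\begin{equation}\label{cesaro}
R_n(z)e_k\cdot\partial_i\partial_jU_n=\partial_iS_{jk}+\partial_jS_{ik}-\partial^\delta_kS_{ij}.
\end{equation}

Let $\zeta_\delta$ be a standard mollifier supported in $D_\delta$. For $\varphi\in C_c^\infty(I)$ put $T_\varphi f:=\zeta_\delta*\int_I\varphi f\de x_3$. Then $|T_\varphi\partial_k^\delta f|\le C\delta^{-1}\langle|f|\rangle$. Applying $T_\varphi$ to \eqref{cesaro} and evaluating at $z$, we obtain
\begin{equation}\label{second}
R_ne_k\cdot\partial_i\partial_jT_\varphi U_n=G^n_{ijk}+O(\langle f_n\rangle),
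\end{equation}
where $G^n_{ijk}:=\delta\,T_\varphi\big(\partial_i(Z_n)_{jk}+\partial_j(Z_n)_{ik}-\partial_k^\delta(Z_n)_{ij}\big)$. Each of the three terms is bounded in $L^2_{\rm loc}$. Those containing an in-plane derivative tend to zero as distributions, because of the factor $\delta$. Hence $G^n_{ijk}\wto0$ for $k=1,2$, while $G^n_{ij3}\wto\int_I\varphi'Z_{ij}\de x_3$.

Take first $\int\varphi=1$. By \eqref{second}, $\nabla T_\varphi U_n$ is bounded in $W^{1,1}_{\rm loc}$, so it converges to $\nabla Y$ in $L^1_{\rm loc}$. By \eqref{loc}, the first two columns of $R_n$ have the same limit. Thus $Y$ is isometric and $R_n\to(\nabla Y|N)$ in $L^2_{\rm loc}$.

For general $\varphi$, multiply \eqref{second} by $R_ne_k$, sum over $k$, and pass to the limit:
\[
\Big(\int_I\varphi\Big)\,\partial_i\partial_jY=N\int_I\varphi'Z_{ij}\de x_3 .
\]
This shows that $Y\in W^{2,2}_{\rm loc}$ and that $\partial_3Z_{ij}=-N\cdot\partial_i\partial_jY$.
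\end{proof}

Smooth complete flat surfaces in $\R^3$ are cylinders \cite{HN}. The same holds in our setting, and Lemma \ref{elastica} then applies.

\begin{lemma}\label{cylinder}
Let $Y\in W^{2,2}_{\rm loc}(\R^2;\R^3)$ be isometric. Let $\xi$, $\bar\kappa$, and $\bar Q$ be the means of $\nabla Y$, $\II$, and $Q_2(\II)$ on $D_L$. Then $\xi\in\partial\cS$ and
\[
2M\cdot\bar\kappa-\bar Q\le\bA(\xi)M\cdot M+C|M|/L\qquad\text{for all }M\in\Sym_2 .
\]
\end{lemma}

\begin{proof}
Let $O$ be the open set on which $\nabla Y$ is locally constant. Call a line a \emph{ruling} if $\nabla Y$ is constant on it. Applying Theorem \ref{developable} on larger and larger discs, and using the continuity of $\nabla Y$, we see that each point outside $O$ lies on a ruling.

If two rulings cross, every ruling meets one of them. Then $\nabla Y$ takes a single value outside $O$, and by continuity it is constant on $\R^2$. Otherwise all rulings are parallel to a unit vector $\tau^\perp$. A line in this direction is a ruling or is contained in $O$, and in the second case it is a ruling too. So in all cases there is a unit vector $\tau$ such that $\nabla Y$ depends only on $s=z\cdot\tau$.

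It follows that $\nabla Y\tau^\perp$ is a constant unit vector. The vector $\nabla Y\tau$ lies on the unit circle orthogonal to it, with an angle $\theta\in W^{1,2}_{\rm loc}(\R)$ that we orient so that $\II=\theta'(s)\,\tau\otimes\tau$. With $w$ and $\lambda$ as in Lemma \ref{elastica}(i), we have $\xi\in\partial\cS$, $|\xi\tau^\perp|=1$, and $J(\xi)=\lambda$. Setting $p:=\int|\theta'|^2w$, we find
\[
2M\cdot\bar\kappa-\bar Q\le2|M\tau\cdot\tau|\big(\sqrt{\rho(\lambda)p}+C/L\big)-Q_2(\tau\otimes\tau)\,p .
\]
It remains to maximize over $p\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{main}(i) and (ii)}
We may assume that $\cF_n(u_n)$ converges to a finite limit, and we pass to subsequences freely.

\step{1}{Compactness and truncation}
By $(H_1)$--$(H_3)$,
\[
\int_\Omega\dist^2(\nabla_{\eps_n}u_n,SO(3))\de x\le C\delta_n^2,\qquad|D^s_{\eps_n}u_n|\le C\delta_n^2/\sigma_n=o(\delta_n).
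\]
Since $|\sqrt{F^\top F}-\Id|\le\dist(F,SO(3))$, we may assume that $E_n(u_n)\wto E$ in $L^2$. By compactness in $BV$, up to translations, $u_n\to g$ in $L^1$. The limit is independent of $x_3$, and $\nabla_\alpha u_n\wto\nabla g$ in $L^2$. As $\cS$ and $\omega$ are convex, $g$ is $1$-Lipschitz.

Let $\tilde u_n$ be given by Lemma \ref{trunc}. The set
\[
X_n:=\{u_n\ne\tilde u_n\}\cup\{\dist(\nabla_{\eps_n}u_n,SO(3))>\delta_n^{1/4}\}
\]
has measure $o(\delta_n)$. In particular $\tilde u_n\to g$ uniformly. Put
\[
Z_n:=1_{\Omega\setminus X_n}E_n(u_n),\qquad\kappa_n:=12\int_Ix_3\widehat Z_n\de x_3 .
\]
Then $Z_n\wto E$ and $\kappa_n\wto\kappa:=12\int_Ix_3\widehat E\de x_3$. Define $f_n$ on $\Omega$ as in Lemma \ref{blowup}, with $\nabla_{\eps_n}\tilde u_n$ in place of $\nabla_{\delta_n}U_n$. We have $f_n\le C\delta_n|Z_n|^2+C\delta_n^{-1}1_{X_n}$. Hence $\|f_n\|_{L^1}\le\eta_n^2$ for some $\eta_n\to0^+$.

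By \eqref{taylor}, $\cF_n(u_n)\ge\frac12\int_\Omega Q(Z_n-B)-o(1)$. We may assume that $\int_\omega Q_2(\kappa_n)$ converges. In view of \eqref{split}, \eqref{F2}, and weak lower semicontinuity, it remains to prove \eqref{affine} and
\begin{equation}\label{goal}
\lim_n\int_\omega Q_2(\kappa_n)\de x_\alpha\ge\int_\omega\Psi(\nabla g,\kappa)\de x_\alpha .
\end{equation}

\step{2}{Blow-up at scale $r_n$}
Fix $\Lambda,L>0$ and an open set $\omega'\Subset\omega$. Extending functions by zero, set
\[
G_n:=\Big\{x\in\omega':\ \mathcal M\Big(\int_I|Z_n|^2\de x_3\Big)(x)\le\Lambda,\quad\mathcal M\Big(\int_If_n\de x_3\Big)(x)\le\eta_n\Big\}.
\]
By the maximal inequality,
\begin{equation}\label{bad}
|\omega'\setminus G_n|\le C/\Lambda+C\eta_n .
\end{equation}
Write $f^L(x)$ for the mean of $f$ on $D_{Lr_n}(x)$. Let $v_n$ be equi-Lipschitz extensions to $\R^2$ of $\int_I\tilde u_n\de x_3$, and let $z_n:=v_n^L$. The maps $z_n$ are equi-Lipschitz and converge to $g$ on $\omega$. Extend $\bA$ to a bounded continuous function on $\R^{3\times2}$. For $M\in C_c(\omega';\Sym_2)$ put
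\[
\Delta_n:=2M\cdot\kappa_n^L-(Q_2(\kappa_n))^L-\bA(\nabla z_n)M\cdot M .
\]
We claim that, for every $\varphi\in L^2(I)$ orthogonal to $1$ and $x_3$,
\begin{gather}
\sup_{G_n}\Big(\dist(\nabla z_n,\partial\cS)+\Big|\Big(\int_I\varphi\widehat Z_n\de x_3\Big)^L\Big|\Big)\to0,\label{claim1}\\
\limsup_n\;\sup_{G_n}\Delta_n\le C\|M\|_{L^\infty}/L .\label{claim2}
\end{gather}

It suffices to check these relations along a further subsequence of any subsequence of points $x_n\in G_n$. Let
\[
U_n(z,x_3):=r_n^{-1}\big(\tilde u_n(x_n+r_nz,x_3)-\tilde u_n(x_n,0)\big).
\]
Since $\delta_nr_n=\eps_n$, we have $\nabla_{\delta_n}U_n(z,x_3)=\nabla_{\eps_n}\tilde u_n(x_n+r_nz,x_3)$. By the definition of $G_n$, Lemma \ref{blowup} applies to a subsequence of $U_n$ and of $Z_n(x_n+r_nz,x_3)$. It yields an isometric map $Y$ on $\R^2$. In the notation of Lemma \ref{cylinder},
\[
\nabla z_n(x_n)\to\xi,\qquad\kappa_n^L(x_n)\to\bar\kappa,\qquad\liminf_n(Q_2(\kappa_n))^L(x_n)\ge\bar Q .
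\]
The moment against $\varphi$ tends to zero, because the in-plane block of the limit strain is affine in $x_3$. Lemma \ref{cylinder} now gives \eqref{claim1} and \eqref{claim2}.

\step{3}{Conclusion}
Since $\Lambda$ is arbitrary, \eqref{bad} shows that both terms in \eqref{claim1} tend to zero in measure on $\omega'$. The functions $(\int_I\varphi\widehat Z_n)^L$ also converge weakly in $L^2(\omega')$ to $\int_I\varphi\widehat E$, which therefore vanishes. This proves \eqref{affine}, and so (i).

Along a subsequence depending on $L$, the gradients $\nabla z_n$ generate a Young measure $(\mu_x^L)$ supported in $\partial\cS$. By Theorem \ref{young}, $\mu_x^L\in\cY(\nabla g(x))$ a.e. By Jensen's and Young's inequalities, $\Delta_n\le C\|M\|^2_{L^\infty}$ on all of $\omega'$. Integrate $\Delta_n$ over $\omega'$, use \eqref{bad} and \eqref{claim2}, and let $n\to\infty$ and then $\Lambda\to\infty$. We obtain
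\[
\lim_n\int_\omega Q_2(\kappa_n)\ge\int_\omega\big(2M\cdot\kappa-\langle\mu^L_x,\bA\rangle M\cdot M\big)-\frac{C\|M\|_{L^\infty}}L
\]
for all $M\in C_c(\omega;\Sym_2)$.

Let $\bA_*$ be a weak-$*$ limit point in $L^\infty$ of $\langle\mu_x^L,\bA\rangle$ as $L\to\infty$. The set $\{\langle\mu,\bA\rangle:\mu\in\cY(\nabla g(x))\}$ is compact and convex, so it contains $\bA_*(x)$ for a.e.\ $x$ by Mazur's lemma. By density,
\[
\lim_n\int_\omega Q_2(\kappa_n)\ge\int_\omega(2M\cdot\kappa-\bA_*M\cdot M)\qquad\text{for all }M\in L^2(\omega;\Sym_2).
\]
For $M=(\bA_*+\eta)^{-1}\kappa$ the integrand is at least $(\bA_*+\eta)^{-1}\kappa\cdot\kappa$. As $\eta\to0^+$ this increases to $\bA_*^{-1}\kappa\cdot\kappa\ge\Psi(\nabla g,\kappa)$, and \eqref{goal} follows.\qed

\section{The upper bound}\label{upper}

\subsection{Closing off a cylinder}
The construction below has three ingredients. The cones come from the inductive step in Brehm's proof of Theorem \ref{brehm}, applied here to a curved surface. Period doubling is familiar from \cite{KM}. The corners are treated with the diagonal folds used in \cite{DMP}.

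\begin{lemma}\label{scroll}
Let $0\le\lambda<1$, and let $c\colon\R\to\R^2$ be a smooth unit-speed curve with $c(0)=0$ and $c(s+1)=c(s)+(\lambda,0)$. Let $b,H>0$. For integers $j\ge1$ and $k\ge k_0(c,b,H)$ put $d:=b/j$ and $\ell:=2^{-k}d$. There is a continuous isometric map $Y$ on $K^+:=[-3d,b+3d]\times[-3d,H+3d]$, smooth in the interior of each of finitely many pieces, with the following properties.
\begin{itemize}
\item[(i)] On one piece, which contains $[0,b]\times[C\ell,H-C\ell]$, we have $Y(s,t)=(\ell c(s/\ell),t)$. Moreover $|Y(s,t)-(\lambda s,0,t)|\le Cd$ on $K^+$.
\item[(ii)] On the other pieces $Y$ is affine, except for $2b/\ell$ cones. Each cone has diameter at most $C\ell$, and on it $|\nabla^2Y|\le C/\dist(\cdot,\mathrm{apex})$.
\item[(iii)] The boundaries of the pieces have total length at most $Ck$.
\item[(iv)] $Y|_{\partial K^+}$ is piecewise affine with unit speed and does not depend on $k$.
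\end{itemize}
The constant $C$ depends only on $c$, $b$, and $H$.
\end{lemma}

\begin{proof}
\step{1}{From the cylinder to a zigzag}
We first take $\ell=1$. Let $Y_0(s,t):=(c(s),t)$ and $\lambda':=\frac12\sqrt{1-\lambda^2}$. For $T$ large, put $x_0:=(\frac12,T)$ and $p:=(\frac\lambda2,T,\lambda')$. For $0\le s\le1$, the equation $|(s,t)-x_0|=|Y_0(s,t)-p|$ is equivalent to
\[
t=\gamma(s):=\frac{2Tc_2(s)+(s-\frac12)^2-(c_1(s)-\frac\lambda2)^2-c_2(s)^2-\lambda'^2}{2(T-\lambda')} .
\]
We have $\gamma(0)=\gamma(1)=0$, and $\gamma$ is bounded in $C^1$ uniformly for large $T$. Fix $T\ge1$ so that $\gamma<T$ and $T-\gamma+(s-\frac12)\gamma'>0$ on $[0,1]$. Then the direction from $x_0$ to $X(s):=(s,\gamma(s))$ turns with non-zero speed. Hence the region $\{0\le s\le1,\ \gamma(s)\le t\le T\}$ consists of the sector swept by the segments $[x_0,X(s)]$ and of two right triangles.

Set $Y:=Y_0$ below the graph of $\gamma$. On the sector set
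\[
Y\big(x_0+\theta(X(s)-x_0)\big):=p+\theta\big(Y_0(X(s))-p\big),\qquad0\le\theta\le1 .
\]
The curves $X-x_0$ and $Y_0\circ X-p$ have the same norm and the same speed, so this map is isometric. It is homogeneous of degree one about $x_0$, which gives the bound in (ii).

Let $V(s):=(\lambda s,0,2\lambda'\dist(s,\mathbb Z))$. This is a unit-speed zigzag in the plane orthogonal to $e_2$. On the two triangles set $Y:=V(s)+te_2$. This map sends $(0,0)$, $(1,0)$, and $x_0$ to $Y_0(0,0)$, $Y_0(1,0)$, and $p$, so it matches the cone. For $T\le t\le2T$ set $Y:=V(s)+(2T-t)e_2$. Finally, extend $Y$ by $Y(s+1,t)=Y(s,t)+\lambda e_1$. Its trace on $\{t=2T\}$ is $V$.

\step{2}{Doubling the period}
On the boundary of $[0,2]^2$ prescribe the values
\begin{align*}
(s,0)&\mapsto V(s)&&\text{for }s\in\{0,\tfrac12,1,\tfrac32,2\},\\
(s,1)&\mapsto V(s)+e_2&&\text{for }s\in\{0,2\},\\
(s,2)&\mapsto2V(s/2)&&\text{for }s\in\{0,1,2\}.
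\end{align*}
The two zigzags have length $2$ and the same endpoints, so a point of one is within distance $2$ of any point of the other. Both are orthogonal to $e_2$. Hence these data are $1$-Lipschitz. Theorem \ref{brehm} gives an origami on the square with traces $V(s)$ at the bottom and $2V(s/2)$ at the top. On the sides $s=0,2$ its trace is $\lambda se_1+\min\{t,2-t\}e_2$. Translated copies of this square form a layer that doubles the period.

\step{3}{The frame}
Scale the map of Step 1 by $\ell$, and translate it so that it ends the cylinder $(\ell c(s/\ell),t)$ along the side $[0,b]\times\{H\}$. On top of it place $k$ doubling layers, scaled by $\ell,2\ell,\dots,2^{k-1}\ell$. The trace is now $He_3+d\,V(s/d)$. The total height is $2d+2(T-1)\ell$, which is less than $3d$ for large $k$. Add a last layer, in which this trace moves out along $e_2$ and back at unit speed, so that the total height is $3d$. On the lateral sides,
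\[
Y(s,H+t)=Y(s,H)+f(t)e_2\qquad\text{for }s\in\{0,b\},\ 0\le t\le3d,
\]
where $f$ has slopes $\pm1$, has at most $2k+4$ affine pieces, and satisfies $f(0)=f(3d)=0$. Treat the side $[0,b]\times\{0\}$ symmetrically, reflecting $t$ and the third coordinate of the target.

On the two lateral strips, for $0\le s'\le3d$ and $0\le t\le H$, set
\[
Y(-s',t):=Y(0,t)+f(s')e_2,\qquad Y(b+s',t):=Y(b,t)+f(s')e_2 .
\]
On each of the four remaining squares, let $(s',t')\in[0,3d]^2$ be coordinates measured from the adjacent corner $z$ of $[0,b]\times[0,H]$, and set
\[
Y:=Y(z)+f(\max\{s',t'\})\,e_2+\min\{s',t'\}\,e_1 .
\]

The resulting map is continuous and isometric, hence $1$-Lipschitz. It equals $(\lambda s,0,t)$ on the segments $\{s\}\times[0,H]$ with $s\in\ell\mathbb Z\cap[0,b]$, and (i) follows. Each layer and each break point of $f$ contributes a bounded length of folds, which gives (iii). Property (iv) holds because $f(3d)=0$.
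\end{proof}

\subsection{Two approximation lemmas}
A \emph{pattern} $P$ consists of finitely many disjoint closed rectangles $K_i\subset\omega$, affine maps $A_i\colon\R^2\to\R^3$, and real numbers $t_i\ne0$. We require that $K_i$ have sides parallel to unit vectors $\tau_i$ and $\tau_i^\perp$, that
\[
\nabla A_i\in\partial\cS,\qquad|\nabla A_i\,\tau_i^\perp|=1,\qquad J(\nabla A_i)<1,
\]
and that
\begin{equation}\label{strict}
|A_i(x)-A_j(y)|<|x-y|\qquad\text{for }x\in K_i,\ y\in K_j,\ i\ne j .
\end{equation}
The curvature and the cost of $P$ are
\[
\kappa^P:=\sum_it_i\,\tau_i\otimes\tau_i\,1_{K_i},\qquad\mathcal C(P):=\sum_i|K_i|\,\frac{t_i^2\,Q_2(\tau_i\otimes\tau_i)}{\rho(J(\nabla A_i))} .
\]
Since $\|\kappa^P\|_{L^2}^2\le C\,\mathcal C(P)$, diagonal arguments may be used for the weak convergence of $\kappa^P$.

\begin{lemma}\label{patterns}
Let $g$ be $1$-Lipschitz, let $\kappa\in L^2(\omega;\Sym_2)$, and assume that $\int_\omega\Psi(\nabla g,\kappa)<+\infty$. There is a sequence of patterns along which
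\[
\Big|\omega\setminus\bigcup_iK_i\Big|\to0,\qquad\max_i\sup_{K_i}|A_i-g|\to0,\qquad\kappa^P\wto\kappa,\qquad\mathcal C(P)\to\int_\omega\Psi(\nabla g,\kappa).
\]
\end{lemma}

\begin{proof}
Select measurably minimizers $\mu_x$ in \eqref{Psi}, and put $\bA_*(x):=\langle\mu_x,\bA\rangle$. Then $\kappa=\bA_*M$ for a measurable $M$ with $\int\bA_*M\cdot M=\int\Psi(\nabla g,\kappa)$. Truncate $M$ and approximate it in $L^2$. Since $\bA_*$ is bounded, it suffices to find, for $M\in C(\overline\omega;\Sym_2)$, patterns with the first two properties and with
\[
\kappa^P\wto\bA_*M,\qquad\mathcal C(P)\to\int_\omega\bA_*M\cdot M .
\]

Let $z_m$ be given by Theorem \ref{young}. Multiplying by factors that tend to $1$, we may assume that each $z_m$ has Lipschitz constant less than $1$. After extension, mollification, and interpolation on a fine grid, we may also assume that it is piecewise affine. On each piece write
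\[
\nabla z_m=\lambda_1f_1\otimes\tau+\lambda_2f_2\otimes\tau^\perp,\qquad\xi_m:=\lambda_1f_1\otimes\tau+f_2\otimes\tau^\perp\in\partial\cS,
\]
where $f_1,f_2$ are orthonormal and $0\le\lambda_1\le\lambda_2<1$. As $\mu_x$ is supported in $\partial\cS$, we have $\lambda_2\to1$ in measure. Hence $\xi_m$ also generates $(\mu_x)$, and $\lambda_2\bA(\xi_m)$ converges weakly-$*$ to $\bA_*$.

Fix $m$. Cover the pieces on which $\lambda_2>0$, up to a set of small measure, by small disjoint closed rectangles with sides parallel to $\tau$ and $\tau^\perp$. On each rectangle replace $M$ by a nearby constant $M_0$ with $M_0\tau\cdot\tau\ne0$. In coordinates $(s,t)$ along $(\tau,\tau^\perp)$, measured from a corner, $z_m=z_0+\lambda_1sf_1+\lambda_2tf_2$.

Divide the range of $t$ into $p$ equal intervals, and keep the initial fraction $\lambda_2$ of each. The resulting closed strips are the $K_i$. On them set
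\[
A_i:=z_0+\lambda_1sf_1+\phi(t)f_2,\qquad t_i:=\rho(\lambda_1)\,\frac{M_0\tau\cdot\tau}{Q_2(\tau\otimes\tau)},
\]
where $\phi(0)=0$, $\phi'=1$ on the strips, and $\phi'=0$ in the gaps. Condition \eqref{strict} is clear for two strips of the same rectangle. For strips of different rectangles it holds when $p$ is large, because $|A_i-z_m|\le C/p$ on $K_i$ and $z_m$ is a strict contraction.

As $p\to\infty$, on each rectangle $\kappa^P\wto\lambda_2\bA(\xi_m)M_0$, and the cost per unit area of the rectangle is $\lambda_2\bA(\xi_m)M_0\cdot M_0$. We refine the covering, let $m\to\infty$, and take a diagonal sequence.
\end{proof}

The membrane strain $e$ in \eqref{affine} need not be compatible. We produce it by narrow pleats in the reference plane, after a decomposition into rank-one terms as in \cite{N}.

\begin{lemma}\label{pleats}
Let $e\in C_c^\infty(\R^2;\Sym_2)$. There are Lipschitz maps $\Phi_n\colon\omega\to\R^2$, smooth outside a relatively closed set of length at most $C|\log\eps_n|$, such that for large $n$:
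\begin{itemize}
\item[(i)] $|\Phi_n(x)-x|+\dist(\nabla\Phi_n(x),O(2))\le C\delta_n$, and $\delta_n^{-1}(\nabla\Phi_n-\Id)\to e$ in measure;
\item[(ii)] $\cH^d(\Phi_n^{-1}(X))\le C\cH^d(X)$ for all Borel sets $X$ and $d=1,2$;
\item[(iii)] if $f_n$ converges to $f$ weakly-$*$ in $L^\infty(\R^2)$, then $f_n\circ\Phi_n$ converges to $f$ weakly-$*$ in $L^\infty(\omega)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $v_1,v_2,v_3$ be unit vectors at mutual angles $2\pi/3$. For a large constant $\Lambda$ we have $e+\Lambda\Id=\sum_ja_jv_j\otimes v_j$, with smooth $a_j>0$. Let $p:=\lceil|\log\eps_n|\rceil$, let $\theta_j(x)$ be the fractional part of $p\,x\cdot v_j$, and set
\[
\Phi^j(x):=x+\frac1p\min\big\{\delta_na_j(x)\theta_j(x),\,2(1-\theta_j(x))\big\}\,v_j .
\]
This map is continuous. Where the first term is the smaller one, $\nabla\Phi^j=\Id+\delta_na_jv_j\otimes v_j+O(\delta_n/p)$. The remaining set has locally measure $O(\delta_n)$, and there $\nabla\Phi^j$ is the reflection $\Id-2v_j\otimes v_j$.

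Each period strip is divided into two pieces by the graph $\{\theta_j=2/(2+\delta_na_j)\}$. These interfaces and the boundaries of the strips have locally total length $O(p)$. On each piece $\Phi^j$ is bi-Lipschitz, with constants close to $1$. Since points move by $O(\delta_n/p)$, each point lies in the images of a bounded number of pieces. Therefore
\[
\Phi_n:=(1-\Lambda\delta_n)\,\Phi^1\circ\Phi^2\circ\Phi^3
\]
has the stated regularity and satisfies (i) and (ii).

For $\varphi\in C_c(\omega)$ and large $n$, the map $\Phi_n$ has degree one on the support of $\varphi$. Hence $\int_\omega(f_n\varphi)\circ\Phi_n\,\det\nabla\Phi_n=\int f_n\varphi$. As $\det\nabla\Phi_n\to1$ boundedly in measure, (iii) follows.
\end{proof}

\subsection{Proof of Theorem \ref{main}(iii)}
Fix a bounded neighbourhood $\omega^+$ of $\overline\omega$ and a pattern $P$. Fix also a smooth field $\bar E\colon\R^2\times\overline I\to\Sym_3$, with compact support, whose in-plane block $e$ does not depend on $x_3$. Note that $(H_3)$ and $(H_4)$ imply
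\begin{equation}\label{rlog}
r_n|\log\eps_n|\to0 .
\end{equation}

\step{1}{The mid-surface}
For each $K_i$, let $c$ be the curve with tangent $e^{\pm i\theta}$, where $\theta$ is given by Lemma \ref{elastica}(ii) for $\lambda=J(\nabla A_i)$. Apply Lemma \ref{scroll} in Euclidean coordinates in which $K_i=[0,b]\times[0,H]$ and $A_i=(\lambda s,0,t)$. Choose the sign so that the curvature of the cylinder has the sign of $t_i$.

Let $m_n\to\infty$ be integers, and put $\ell^*:=2\pi r_n/|t_i|$. Choose $k$ with $m_n\le2^{-k}b/\ell^*<2m_n$, and take $j:=\lfloor2^{-k}b/\ell^*\rfloor$. If $m_n$ grows slowly, then
\[
k\to\infty,\qquad k\le C|\log\eps_n|,\qquad d\to0,\qquad\ell/\ell^*\to1 .
\]
For large $n$ the rectangles $K_i^+$ are disjoint. By \eqref{strict} and Lemma \ref{scroll}(i), the map defined on their union is $1$-Lipschitz. Apply Theorem \ref{brehm} to the corners and break points of the boundary traces. This gives an origami with the same traces, and we use it outside the rectangles.

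By Lemma \ref{scroll}(iv), only finitely many boundary data occur for each value of $m_n$. So, if $m_n$ grows slowly enough, the folds of the outer origami have length at most $|\log\eps_n|$ in $\omega^+$. We obtain a $1$-Lipschitz isometric map $\bar y_n$ on $\R^2$, and $\bar y_n\to A_i$ uniformly on $K_i$.

There are $O(1/r_n)$ cones. On the part of each cone within distance $\sqrt{\eps_nr_n}$ of the apex, replace $\bar y_n$ by an affine isometric map with the same value at the apex. Call the result $y_n$, and let $\Gamma_n$ be the union of the boundaries of its smooth pieces. Each new piece has perimeter and jump of order $\sqrt{\eps_nr_n}$. Hence
\begin{equation}\label{folds}
\int_{\Gamma_n\cap\omega^+}\big(\eps_n+|[y_n]|\big)\de\cH^1\le C\eps_n|\log\eps_n| .
\end{equation}

Outside $\Gamma_n$, let $N_n$ and $\II_n$ be the normal and the second fundamental form of $y_n$, and let $R_n:=(\nabla y_n|N_n)$. Put $\kappa_n:=r_n\II_n$ on the cylindrical pieces and $\kappa_n:=0$ elsewhere. By Lemma \ref{scroll}(ii) and \eqref{rlog},
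\begin{equation}\label{cones}
\begin{gathered}
|\kappa_n|+r_n|\nabla\kappa_n|\le C,\qquad\eps_n|\nabla R_n|\le C\sqrt{\delta_n},\\
\int_{\omega^+}|r_n\II_n-\kappa_n|^2\le Cr_n|\log\eps_n|\to0 .
\end{gathered}
\end{equation}
By periodicity and Lemma \ref{elastica}(ii), $\kappa_n$ converges weakly-$*$ to $\kappa^P$, and $Q_2(\kappa_n)$ converges weakly-$*$ to a function whose integral is at most $\mathcal C(P)$.

\step{2}{The three-dimensional map}
Let $Z:=\bar E+x_3\bL\kappa_n$ and $b_n:=(2Z_{13},2Z_{23},Z_{33})$. With $\Phi_n$ from Lemma \ref{pleats} and $\varsigma_n:=\operatorname{sign}\det\nabla\Phi_n$, define
\begin{align*}
u^0_n(x)&:=y_n(x_\alpha)+\eps_nx_3N_n(x_\alpha)+\eps_n\delta_nR_n(x_\alpha)\int_0^{x_3}b_n(x_\alpha,s)\de s,\\
u_n(x)&:=u_n^0\big(\Phi_n(x_\alpha),\varsigma_n(x_\alpha)x_3\big).
\end{align*}
Regard $\II_n$ as a $3\times3$ matrix with zero third row and column. By \eqref{cones},
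\[
R_n^\top\nabla_{\eps_n}u_n^0=\Id+\delta_n\big(x_3r_n\II_n+b_n\otimes e_3\big)+O(\delta_n^{3/2}).
\]
The gradient $\nabla_{\eps_n}u_n$ is the product of $\nabla_{\eps_n}u_n^0$, evaluated at $(\Phi_n,\varsigma_nx_3)$, with the block matrix $\operatorname{diag}(\nabla\Phi_n,\varsigma_n)$. The latter is within $C\delta_n$ of $SO(3)$. Hence
\[
\dist(\nabla_{\eps_n}u_n,SO(3))\le C\delta_n\big(1+|r_n\II_n\circ\Phi_n|\big)\le C\sqrt{\delta_n}.
\]
By \eqref{cones} and Lemma \ref{pleats}(ii), the functions $|E_n(u_n)|^2$ are therefore equi-integrable. Linearizing the square root and using Lemma \ref{pleats}(i), we find that
\[
E_n(u_n)-\big(\bar E+x_3\bL(\kappa_n\circ\Phi_n)\big)\to0
\]
in measure, and so in $L^2(\Omega)$. Lemma \ref{pleats}(iii) gives $E_n(u_n)\wto E^P:=\bar E+x_3\bL\kappa^P$. By \eqref{taylor}, \eqref{split}, and Lemma \ref{pleats}(iii) again, the upper limit of the bulk part of $\cF_n(u_n)$ is at most
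\begin{equation}\label{bulk}
\frac12\int_\Omega Q(\bar E)+\frac1{24}\,\mathcal C(P)+\mathcal B(E^P).
\end{equation}

\step{3}{The disarrangements}
The map $u_n$ is bounded. It is smooth, with bounded gradient, outside the vertical surfaces that lie over $\Phi_n^{-1}(\Gamma_n)$ and over the folds of $\Phi_n$. Thus $u_n\in SBV(\Omega;\R^3)$ and $\nu(u_n)\cdot e_3=0$. Since $|u_n-y_n\circ\Phi_n|\le C\eps_n$, estimate \eqref{folds} and Lemma \ref{pleats} give
\[
|D^s_{\eps_n}u_n|\le C\eps_n|\log\eps_n| .
\]
For the indices with $\sigma_n\le1$, the interfacial part of $\cF_n(u_n)$ tends to zero by $(H_2)$ and $(H_4)$.

For the indices with $\sigma_n>1$, replace $u_n$ by the Lipschitz map of Lemma \ref{trunc}. Its scaled gradient is bounded, and by $(H_4)$ it differs from $u_n$ on a set of measure $o(\delta_n^2)$. This changes the bulk part of the energy by $o(1)$, the strain by $o(1)$ in $L^2$, and $u_n$ by $o(1)$ in $L^1$. In both cases $\limsup_n\cF_n(u_n)$ is bounded by \eqref{bulk}.

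\step{4}{Conclusion}
Let $(g,E)\in\cD$ have finite energy. Let $P$ run through the patterns of Lemma \ref{patterns}, and let $\bar E\to E-x_3\bL\kappa$ in $L^2$. Then $E^P\wto E$, and \eqref{bulk} converges to $\cF(g,E)$ by \eqref{F2}. Since $\bar y_n$ and $g$ are $1$-Lipschitz, the first two properties in Lemma \ref{patterns} imply that $\limsup_n\|u_n-g\|_{L^1}$ tends to zero along the patterns.

The energy controls the $L^2$ norm of the strain, and weak convergence is metrizable on bounded sets. We can therefore extract a diagonal sequence that converges to $(g,E)$ and satisfies $\limsup_n\cF_n(u_n)\le\cF(g,E)$. The opposite inequality is (ii).\qed

\section{Explicit formulas}\label{formulas}

Since $\rho$ is concave and non-increasing, $-\rho\circ J$ is polyconvex. Hence
\begin{equation}\label{poly}
\langle\mu,\rho\circ J\rangle\le\rho(J(A))\qquad\text{for all }\mu\in\cY(A).
\end{equation}
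Equality holds for some $\mu$. Indeed, if $Av\ne0$ for a unit vector $v$, then $J$ is constant on the rank-one line $t\mapsto A+t\,Av\otimes v^\perp$. If $A=0$, then $J$ vanishes on every rank-one line through $A$. In both cases we take the laminate supported on the endpoints of the intersection of this line with $\cS$.

\begin{proof}[Proof of Theorem \ref{explicit}]
The norm dual to $\|\cdot\|_Q$ is
\[
\|M\|_*=\max_{|\tau|=1}\frac{|M\tau\cdot\tau|}{\sqrt{Q_2(\tau\otimes\tau)}} .
\]
By \eqref{A} and \eqref{poly}, $\langle\mu,\bA\rangle M\cdot M\le\rho(\lambda_1\lambda_2)\|M\|_*^2$ for all $\mu\in\cY(A)$. The lower bound in \eqref{bounds} follows by duality.

For the upper bound we may assume that $\lambda_2<1$ and $\kappa\ne0$. Fix a unit vector $\tau$. Replacing the singular value $\lambda_1$ by $\pm\lambda_2$, we split $A$ along a rank-one line into two matrices of the form $\lambda_2O$, with $O^\top O=\Id$. Each of these splits along a rank-one line into $\lambda_2O\tau\otimes\tau\pm O\tau^\perp\otimes\tau^\perp$. This gives $\mu_\tau\in\cY(A)$ with
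\[
\langle\mu_\tau,\bA\rangle M\cdot M=\rho(\lambda_2)\,\frac{(M\tau\cdot\tau)^2}{Q_2(\tau\otimes\tau)} .
\]
Let $\kappa=\sum_i\kappa_i$, with $\kappa_i=t_i\tau_i\otimes\tau_i\ne0$, be an optimal decomposition. Put $p_i:=\sqrt{Q_2(\kappa_i)}/\|\kappa\|_Q$ and $\mu:=\sum_ip_i\mu_{\tau_i}$. Maximizing term by term, we get
\[
2M\cdot\kappa-\langle\mu,\bA\rangle M\cdot M\le\sum_i\frac{Q_2(\kappa_i)}{p_i\,\rho(\lambda_2)}=\frac{\|\kappa\|_Q^2}{\rho(\lambda_2)} .
\]

Finally, let $|A\tau^\perp|=1$ and $\mu\in\cY(A)$. Then $|\xi\tau^\perp|=1$ for $\mu$-a.e.\ $\xi$, so the same $\tau$ can be used in \eqref{A} for all these $\xi$. By \eqref{poly}, $\langle\mu,\bA\rangle\le\bA(A)$. Hence the Dirac mass at $A$ is optimal, and $\Psi(A,\kappa)=\bA(A)^{-1}\kappa\cdot\kappa$. This is the stated formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fluid}]
By Theorem \ref{main}, the $\Gamma$-limit in $L^1$ is $\inf_E\cF(g,E)$ on $1$-Lipschitz maps and $+\infty$ elsewhere. Fix $\kappa$, and minimize over $e$ and over the third row and column of $E$. The first term of \eqref{F} then has density
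\[
\frac12\int_IQ_2\big(x_3\kappa-(b-\bar b)\Id\big)\de x_3=c_0+\frac1{24}\big(Q_2(\kappa)-2M\cdot\kappa\big),
\]
where $M:=m\,\Id$ and $m:=12q(1+\nu_P)\int_Ix_3b\de x_3$.

For a positive semidefinite $\mathbb B$, the minimum of $\mathbb B^{-1}\kappa\cdot\kappa-2M\cdot\kappa$ is $-\mathbb BM\cdot M$, and it is attained at $\kappa=\mathbb BM$. Since $Q_2(\tau\otimes\tau)=q$ and $M\tau\cdot\tau=m$ for all unit vectors $\tau$,
\[
\min_\kappa\big(\Psi(A,\kappa)-2M\cdot\kappa\big)=-\frac{m^2}q\max_{\mu\in\cY(A)}\langle\mu,\rho\circ J\rangle=-\frac{m^2}q\,\rho(J(A)).
\]
Here we used \eqref{poly} and its equality case. The optimal $\kappa$ is bounded and can be chosen measurably in $A$. Finally, $m^2/(24q)=c_1$.
\end{proof}

\begin{remark}
Since $a(k)=1-O(k^2)$, we have $\rho(\lambda)<1$ for $\lambda>0$. So, if $c_1>0$, the minimizers in Theorem \ref{fluid} are exactly the short maps with $J(\nabla g)=0$ a.e.: the sheet rolls up completely. At area ratio $J$ it exerts the surface tension $-c_1\rho'(J)$. As $J\to1$, the optimal $k$ in \eqref{rho} tends to $1$. Since $a(1)=2\sqrt2/\pi$, the tension tends to $\pi^2c_1/8$.
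\end{remark}

\section{Conclusions}\label{concl}

We have shown that the scalings between membrane and bending carry a single limit theory, independent of $\beta$. Its state variables are a short map and a strain profile containing a submacroscopic curvature. The interfacial density does not appear in the limit. Disarrangements on vertical surfaces act as hinges, and this is what makes the whole range $0<\beta<2$ accessible.

The condition $\delta_n\ll\sigma_n$ cannot be dropped. Suppose that $\sigma_n\ll\delta_n$, and let $E$ be any bounded symmetric field. Alberti's theorem \cite{Al} gives $\phi_n\in SBV(\Omega;\R^3)$, with zero mean, such that $\nabla_{\eps_n}\phi_n=E$ and $|D^s_{\eps_n}\phi_n|\le C$. For $u_n:=(x_\alpha,\eps_nx_3)+\delta_n\phi_n$ we have $E_n(u_n)=E$ for large $n$, and $\cF_n(u_n)\to\frac12\int_\Omega Q(E-B)$. Both \eqref{affine} and $\Psi$ then disappear. We have not treated the critical case $\sigma_n\sim\delta_n$, in which the blow-ups at scale $r_n$ may have creases.

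Two further questions are not settled here. For fixed interfacial strength, or in pure elasticity, we prove compactness and the lower bound for all $0<\beta<2$, but the upper bound only for $\beta<1$. Going further would require replacing the sharp folds of Section \ref{upper} by cheaper elastic ones. Also, as in \cite{CMMO,FJM}, we have not imposed injectivity. The looped elastica crosses itself, so that constraint may change the function $\rho$.

\end{document}
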